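\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=false]{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assu}[theo]{Assumption}
\newtheorem{rema}[theo]{Remark}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Uad}{U_\textup{ad}}
\newcommand{\uo}{\bar u}
\newcommand{\po}{\bar\varphi}
\newcommand{\eps}{\varepsilon}

\title{Fixed-point iterations for parabolic optimal control problems
with bang-bang and singular arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract:}
We analyze the relaxed fixed-point iteration, or forward-backward sweep,
for box-constrained tracking problems for the heat equation as the
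Tikhonov parameter $\alpha$ tends to zero. Let the relaxation parameters
tend to zero without being summable. For finitely many linearly
independent $L^2$ actuators, we prove that the controls converge in norm,
uniformly in $\alpha\in[0,1]$. No source or measure condition is used, so
singular arcs are included. For distributed controls the same holds in
$L^2(I,H^{-1}(\Omega))$.
The remaining results need constant bounds. If the limit control consists
of finitely many arcs of bounded variation, the parameters $2/(n+2)$ give
the uniform rate $n^{-1/6}$. If moreover there is one actuator, $\alpha=0$,
and the singular arcs are smooth and separated from the bounds, the cost
error is $O(n^{-6/5})$ up to a logarithm, which beats the classical order
$1/n$. For constant relaxation, one actuator, and a switching function
with only simple zeros and none at time zero, we find the exact threshold
between robust local linear convergence and instability with cycles of
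period two.}

\section{Introduction}

Our subject is the iterative solution of
\begin{equation}\tag{$\mathbb P_\alpha$}\label{P}
 \min_{u\in\Uad}J_\alpha(u),\qquad
 J_\alpha(u):=\frac12\norm{y(u)-y_d}^2+\frac\alpha2\norm u^2,
\end{equation}
for small $\alpha\ge0$. The state $y(u)$ solves the heat equation, and
$\Uad$ is a box. For $\alpha=0$, the solution may lie on the bounds
throughout (it is \emph{bang-bang}), or it may have \emph{singular arcs}
on which it lies between them.

Let $\varphi(u)$ denote the gradient of $J_0$. For $\alpha>0$, the solution
is the fixed point of $F_\alpha(u):=P_{\Uad}(-\varphi(u)/\alpha)$. This
suggests the iteration
\begin{equation}\label{E:intro}
 u_{n+1}=(1-\theta_n)u_n+\theta_nF_\alpha(u_n),
\end{equation}
which costs one state and one adjoint solve per step. It is known as the
method of successive approximations \cite{KC} or the forward-backward
sweep \cite{LW}, \cite{MMH}. For $\alpha=0$ it becomes the conditional
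gradient method, see \cite{FW}, \cite{Dunn74}, and \cite{DuHa}.

For $\theta_n=1$, Banach's theorem gives convergence only if $\alpha$ is
large, see \cite{Hinze} and \cite{HV}. The error analysis of von Daniels
and Hinze \cite{DH}, however, couples $\alpha$ to the square of the mesh
size. They observed that the iteration still converged for very small
$\alpha$, as did von Daniels in \cite{D}. As a possible reason, they
suggested that their controls depend on one variable only.

The available theory for $\alpha=0$ gives the order $1/n$ for the cost
\cite{DuHa}. Faster rates follow from growth conditions which force the
solution to be bang-bang, see \cite{Dunn79} and \cite{KW}. They are also
known for polytopes, uniformly convex sets, and interior solutions, see
\cite{WKP}, and \cite{BLO} for the obstruction in infinite dimensions.
On singular arcs, these results yield only weak convergence of the
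controls. A singular control has to arise there as an average of bang-bang
functions, and such averages might keep oscillating. We know of no earlier
theorem which excludes this for \eqref{P}.

The aim of this paper is to describe \eqref{E:intro} uniformly in $\alpha$,
with and without singular arcs.

Our main result is Theorem~\ref{T:main} with Corollary~\ref{C:main}. If
$\theta_n\to0$ and $\sum\theta_n=\infty$, then for finitely many linearly
independent $L^2$ actuators the controls converge \emph{in norm}, uniformly
in $\alpha\in[0,1]$ and in the starting value. This holds for all square
integrable data and all bounded measurable control bounds. For distributed
controls we obtain convergence in $L^2(I,H^{-1}(\Omega))$. The reason is
that the time derivative of the state error provides a second,
asymptotic Lyapunov function. For general compact injective solution
operators, norm convergence is false. The argument also applies to
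nonlinear single-input ordinary differential equations, where it turns weak
into strong convergence under the strict Kelley condition.

For constant bounds and finitely many arcs of bounded variation, we prove
the uniform control rate $n^{-1/6}$ with $\theta_n=2/(n+2)$. If in addition
there is one actuator, $\alpha=0$, and the singular arcs are smooth and stay
away from the bounds, we improve the cost rate from $1/n$ to
$n^{-6/5}\log^{3/2}n$. We do not claim that these exponents are sharp.

A constant parameter $\theta$ behaves differently. If there is a singular
arc, every $\theta\in(0,1]$ admits cycles for small $\alpha$. Now take one
actuator, constant bounds, and a $C^1$ switching function with only simple
zeros, none at time zero. Then $\theta(1+\rho)=2$ is the exact threshold
for robust local convergence, where $\rho$ is an eigenvalue of an explicit
matrix. In the example of \cite{DH}, the undiscretized iteration turns out
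to be a contraction for all $\alpha\ge0$, while a rescaling of the target
produces cycles. So a one-dimensional control domain does not by itself
make the unrelaxed iteration converge.

Section~2 introduces the problem and proves the properties of its Hessian
that we need. Section~3 treats the iteration, first with constant and then
with vanishing relaxation. Except in Remark~\ref{R:disc}, the equations are
not discretized. Section~4 contains two examples.

\section{The optimal control problem}

\subsection{Setting and basic properties}

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $I:=(0,T)$, and
$H:=L^2(I,L^2(\Omega))$. We write $A$ for $-\Delta$ with Dirichlet
conditions and $(\lambda_j,\phi_j)$ for its orthonormal eigenpairs. The
control space is $U:=L^2(I\times X)$, and there are two choices for $X$ and
the control operator $B$.
\begin{enumerate}
\item (Distributed controls) $X=\Omega$, and $B$ is the identity.
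\item (Located controls) $X=\{1,\dots,D\}$ and $Bu=\sum_iu_ig_i$ with
linearly independent $g_1,\dots,g_D\in L^2(\Omega)$.
\end{enumerate}
Fix $y_d\in H$, $y_0\in L^2(\Omega)$, and $a\le b$ in $L^\infty(I\times X)$.
We set $\Uad:=\{u\in U\mid a\le u\le b\}$ and define $y=y(u)$ by
\[
 y'+Ay=Bu,\qquad y|_{t=0}=y_0 .
\]
Primes denote time derivatives. Norms and inner products without subscript
are those of $U$ or $H$. The constants $c,C>0$ may depend on the data, but
not on $\alpha$, the iteration index, or the starting value.

The linear part $S:U\to H$ of $u\mapsto y(u)$ is compact and injective. We
put $K:=S^*S$ and call $\varphi(u):=S^*(y(u)-y_d)$ the \emph{switching
function}. At each point of $I\times X$, let $\beta_\alpha(r)$ be the set of
minimizers of $rs+\frac\alpha2s^2$ over $s\in[a,b]$. This graph is
nonincreasing in $r$. For $\alpha>0$ it is the function
$\max\{a,\min\{b,-r/\alpha\}\}$. We define
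\[
 F_\alpha(u):=\{s\in\Uad\mid s\in\beta_\alpha(\varphi(u))\text{ a.e.}\},
\]
and identify this set with its element if it is a singleton.

\begin{lemm}\label{L:basic}
For $\alpha\ge0$, problem \eqref{P} has a unique solution $\uo_\alpha$,
characterized by $\uo_\alpha\in F_\alpha(\uo_\alpha)$. For $u\in\Uad$,
\begin{equation}\label{E:growth}
 \tfrac12\norm{S(u-\uo_\alpha)}^2+\tfrac\alpha2\norm{u-\uo_\alpha}^2
 \le J_\alpha(u)-J_\alpha(\uo_\alpha).
\end{equation}
The difference $v:=\uo_\alpha-\uo_0$ satisfies
\begin{equation}\label{E:tikh}
 \norm{Sv}^2+\alpha\norm v^2\le-\alpha(\uo_0,v),
\end{equation}
and $v\to0$ in $U$ as $\alpha\to0$.
\end{lemm}
\begin{proof}
The first two statements are standard. Adding the variational inequalities
for $\uo_\alpha$ and $\uo_0$ gives \eqref{E:tikh}. Hence $Sv\to0$, so
$v\rightharpoonup0$, and $\norm v^2\le-(\uo_0,v)\to0$.
\end{proof}

We abbreviate $\po_\alpha:=\varphi(\uo_\alpha)$.

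\subsection{Properties of the Hessian}

The starting point is that $-\partial_t^2K$ is symmetric and nonnegative.

\begin{lemm}[Second energy]\label{L:Q}
The operator $Qv:=-(Kv)''$ is bounded on $U$. For $e=Sv$ and
$\tilde e=S\tilde v$ there holds
\begin{equation}\label{E:Q}
 (Qv,\tilde v)=(e',\tilde e')+(\nabla e(T),\nabla\tilde e(T))_{L^2(\Omega)}.
\end{equation}
Moreover, $\norm{e'}+\norm{Ae}\le C\norm v$, $Kv(T)=0$, and
$\norm{(Kv)'}\le C\norm e$.
\end{lemm}
\begin{proof}
We expand in eigenfunctions and argue for one mode with eigenvalue
$\lambda$. Let $f$ be the coefficient of $Bv$, and let
\[
 e'+\lambda e=f,\quad e(0)=0,\qquad -q'+\lambda q=e,\quad q(T)=0 .
\]
Then $Kv$ is $B^*$ applied to the function with coefficients $q$. Squaring
the two equations yields
\[
 \norm f^2=\norm{e'}^2+\lambda^2\norm e^2+\lambda e(T)^2,\qquad
 \norm e^2=\norm{q'}^2+\lambda^2\norm q^2+\lambda q(0)^2 .
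\]
Since $q'(T)=-e(T)$, an integration by parts gives
\[
 -\int_Iq''\tilde f=\int_I(-q''+\lambda q')\tilde e'-\lambda q'(T)\tilde e(T)
 =\int_Ie'\tilde e'+\lambda e(T)\tilde e(T).
\]
In particular $\norm{q''}\le\norm f$. Summing over the modes proves the lemma.
\end{proof}

The map $f\mapsto q$ in this proof is the integral operator with kernel
\[
 G_\lambda(t,s)=\frac{e^{-\lambda\abs{t-s}}-e^{-\lambda(2T-t-s)}}{2\lambda}.
\]
For located controls we therefore have
\begin{equation}\label{E:kernel}
 K=\sum_j\hat g_j\hat g_j^{\,\top}G_{\lambda_j},\qquad
 \hat g_j:=B^*\phi_j\in\mathbb R^D,\qquad\sum_j\abs{\hat g_j}^2<\infty .
\end{equation}

\begin{lemm}\label{L:loc}
For located controls there holds
\[
 \norm v\le C\norm{(Sv)'},\qquad\norm{Sv}\le C\norm v_{L^1},\qquad
 \norm{Qv}_{L^\infty}\le C\norm v_{L^\infty}.
\]
If $v\in\Uad-\Uad$ and $f$ has bounded variation, then
\begin{equation}\label{E:interp}
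 \norm{Kv}_{C^1(\bar I)}\le C\norm{Sv}^{2/3},\qquad
 \abs{(f,v)}\le C\norm f_{BV}\norm{Sv}^{2/3}.
\end{equation}
\end{lemm}
\begin{proof}
Choose $\zeta_i$ in the domain of $A$ with
$(\zeta_i,g_j)_{L^2(\Omega)}=\delta_{ij}$. For $e=Sv$ we have
$v_i=(e',\zeta_i)_{L^2(\Omega)}+(e,A\zeta_i)_{L^2(\Omega)}$. This gives the
first estimate, and also $\norm{\int_0^\cdot v}\le C\norm e$. The second
estimate follows from Duhamel's formula. The third follows from
\eqref{E:kernel}, because $-(G_\lambda v)''=v-\lambda^2G_\lambda v$ and
$\lambda^2G_\lambda$ is a contraction on $L^\infty$. Finally, apply
$\norm w_{L^\infty}\le C\norm w^{2/3}\norm w_{W^{1,\infty}}^{1/3}$ to
$w=(Kv)'$ and to $w=\int_0^\cdot v$, and integrate by parts in $(f,v)$.
\end{proof}

The next lemma is a variant of Kato's inequality \cite{Kato}. It tolerates
an arbitrary set $Z$ and rough bounds, and it is uniform in $\alpha$.

\begin{lemm}\label{L:kato}
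Let $Z\subset I\times X$ be measurable.
\begin{enumerate}
\item Let $\alpha\ge0$, $\psi\in H^2(I,L^2(X))$, and $s\in\Uad$ with
$s\in\beta_\alpha(\psi)$ a.e.\ on $Z$. For all $\tilde a\le\tilde b$ in
$H^1_0(I,L^2(X))$,
\[
 -\int_Zs\psi''\le\int_{I\times X}
 \bigl(\abs{\chi_Za-\tilde a}+\abs{\chi_Zb-\tilde b}\bigr)\abs{\psi''}
 +\bigl(\abs{\tilde a'}+\abs{\tilde b'}\bigr)\abs{\psi'} .
\]
\item Let $(\alpha_j,\psi_j,s_j)$ be such triples, with $\psi_j''$ bounded
and $\psi_j'\to0$ in $U$. Then for every $\uo\in U$,
\[
 \limsup_{j\to\infty}\Bigl(-\int_Z(s_j-\uo)\psi_j''\Bigr)\le0 .
\]
\end{enumerate}
\end{lemm}
\begin{proof}
Let $\alpha>0$ and
$\tilde s:=\max\{\tilde a,\min\{\tilde b,-\psi/\alpha\}\}$. Then
$\abs{\chi_Zs-\tilde s}\le\abs{\chi_Za-\tilde a}+\abs{\chi_Zb-\tilde b}$.
The function $\tilde s$ vanishes at $t=0$ and $t=T$. Almost everywhere,
$\tilde s'$ equals $\tilde a'$, $\tilde b'$, or $-\psi'/\alpha$. Thus
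\[
 -\int\tilde s\psi''=\int\tilde s'\psi'
 \le\int(\abs{\tilde a'}+\abs{\tilde b'})\abs{\psi'},
\]
which proves the first claim for $\alpha>0$. As $\alpha\to0$, we have
$\beta_\alpha(\psi)\to\beta_0(\psi)$ where $\psi\ne0$, while $\psi''=0$
a.e.\ where $\psi=0$. Dominated convergence gives the case $\alpha=0$.

For the second claim, construct $\tilde a,\tilde b$ from $\chi_Za,\chi_Zb$
by one and the same cutoff and mollification in time. Let $j\to\infty$, and
then let $\tilde a\to\chi_Za$ and $\tilde b\to\chi_Zb$ in $U$. The term
containing $\uo$ tends to zero because $\psi_j''\rightharpoonup0$.
\end{proof}

For a single actuator, $K$ obeys a maximum principle. This is an instance
of the fact that mixtures of resolvents are potential operators
\cite{Hirsch}. We need it only in Theorem~\ref{T:cost}.

\begin{lemm}[Maximum principle]\label{L:max}
Consider located controls with $D=1$. Let $\mu\in U$ vanish outside
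$\Sigma\subset I$, and let $z:=K\mu$. Then
\begin{enumerate}
\item $\norm z_{L^\infty(I)}\le\norm z_{L^\infty(\Sigma)}$,
\item $\int_{\{z>0\}}\mu\ge0\ge\int_{\{z<0\}}\mu$,
\item $\abs{(f,\mu)}\le C\norm f_{W^{2,1}(I)}\norm z_{L^\infty(\Sigma)}$ if
$f(T)=0$.
\end{enumerate}
\end{lemm}
\begin{proof}
Let $\Lambda=-\partial_t^2$ on $(-\infty,T)$ with a Dirichlet condition at
$T$. The kernel of $(\lambda^2+\Lambda)^{-1}$ is $G_\lambda$. Extending
$\mu$ by zero, we can therefore extend $z$ to $(-\infty,T)$ as
$z=\gamma(\Lambda)\mu$ with $\gamma(x):=\sum_j\hat g_j^2/(\lambda_j^2+x)$.
This extension belongs to the domain of $\Lambda$.

The reciprocal of a nonzero Stieltjes function such as $\gamma$ is a
complete Bernstein function \cite[Chapters~6 and~7]{SSV}. That is,
\[
 \frac1{\gamma(x)}=c_0+c_1x+\int_{(0,\infty)}\frac x{x+\nu}\,\pi(d\nu)
\]
with $c_0=1/\gamma(0)>0$, $c_1\ge0$, and a measure $\pi\ge0$ with
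$\int(1+\nu)^{-1}\pi(d\nu)<\infty$. Hence $\mu=\mathcal Lz$, where
\[
 \mathcal L:=c_0+c_1\Lambda+\int(1-R_\nu)\,\pi(d\nu),\qquad
 R_\nu:=\nu(\nu+\Lambda)^{-1}.
\]
The kernel of $R_\nu$ is symmetric and nonnegative, and $R_\nu1\le1$. For a
nondecreasing Lipschitz function $h$ with $h(0)=0$, it follows that
\begin{multline*}
 \int h(z)(1-R_\nu)z=\int(1-R_\nu1)\,h(z)z\\
 +\frac12\iint R_\nu(t,s)\bigl(h(z(t))-h(z(s))\bigr)
 \bigl(z(t)-z(s)\bigr)\ge0 .
\end{multline*}
Also $\int h(z)\Lambda z\ge0$, so that $\int h(z)\mu\ge c_0\int h(z)z$.

Take $h(r)=\operatorname{sign}(r)(\abs r-\norm z_{L^\infty(\Sigma)})_+$.
The left-hand side vanishes, and we obtain the first claim on all of
$(-\infty,T)$. Approximating step functions by $h$ gives the second claim.
For the third, note that
\[
 \norm{(1-R_\nu)f}_{L^1}\le\min\{2\norm f_{L^1},\nu^{-1}\norm{f''}_{L^1}\}
 \qquad\text{if }f(T)=0 .
\]
Thus $\norm{\mathcal Lf}_{L^1}\le C\norm f_{W^{2,1}}$. Now extend $f$
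boundedly to $W^{2,1}(-\infty,T)$ and use $(f,\mu)=\int z\,\mathcal Lf$.
\end{proof}

\section{The fixed-point iteration}

\subsection{Definition and basic estimate}

From now on, $0\le\alpha\le1$. Given $u_0\in\Uad$ and $\theta_n\in(0,1]$,
we consider
\begin{equation}\label{E:iter}
 u_{n+1}=(1-\theta_n)u_n+\theta_ns_n,\qquad s_n\in F_\alpha(u_n).
\end{equation}
For $\alpha=0$, the choice of $s_n$ in $F_0(u_n)$ is arbitrary. We recall
the classical estimate for $r_n:=J_\alpha(u_n)-J_\alpha(\uo_\alpha)$,
allowing for inexact steps.

\begin{lemm}\label{L:FW}
If in \eqref{E:iter} we only require $s_n\in\Uad$ and
$\dist(s_n,F_\alpha(u_n))\le\eta$, then
$r_{n+1}\le(1-\theta_n)r_n+C\theta_n(\theta_n+\eta)$.
\end{lemm}
\begin{proof}
Put $l(s):=(\varphi(u_n),s-u_n)+\frac\alpha2(\norm s^2-\norm{u_n}^2)$. Then
\[
 r_{n+1}\le r_n+\theta_nl(s_n)+\tfrac12\theta_n^2\norm{S(s_n-u_n)}^2 .
\]
The elements of $F_\alpha(u_n)$ minimize $l$ over $\Uad$. Hence
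$l(s_n)\le l(\uo_\alpha)+C\eta\le-r_n+C\eta$.
\end{proof}

For $\theta_n=2/(n+2)$, a recursion
$x_{n+1}\le(1-\theta_n)x_n+\theta_nc_n$, $n\ge m$, sums to
\begin{equation}\label{E:sum}
 N(N+1)x_N\le m(m+1)x_m+2\sum_{n=m}^{N-1}(n+1)c_n .
\end{equation}
In particular, the exact iteration then satisfies $r_n\le C/(n+1)$.

\subsection{Constant relaxation}

Let $\theta_n=\theta$. A \emph{2-cycle} is a pair $u\ne\tilde u$ in $\Uad$
such that $u,\tilde u,u,\dots$ satisfies \eqref{E:iter}. We find cycles
with the help of
\[
 E_\alpha(s,\tilde s):=J_\alpha(s)+J_\alpha(\tilde s)
 -\frac1{2(2-\theta)}\norm{S(s-\tilde s)}^2 .
\]
For $\theta=1$, this is the type of Lyapunov function used for symmetric
threshold networks \cite{GO}.

\begin{lemm}[Cycles]\label{L:cycle}
For both types of controls the following holds.
\begin{enumerate}
\item Let $\theta=1$ and $\alpha>0$. Then $(u_n)$ is relatively compact in
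$U$, and each accumulation point is $\uo_\alpha$ or belongs to a 2-cycle.
\item If $E_0(s,\tilde s)<2J_0(\uo_0)$ for some $s,\tilde s\in\Uad$, then
there is $\delta>0$ such that every $\alpha\in[0,\delta]$ admits a 2-cycle
with $\norm{S(u-\tilde u)}\ge\delta$.
\item If $a<\uo_0<b$ on a set of positive measure, the hypothesis of the
second part holds for every $\theta\in(0,1]$.
\end{enumerate}
\end{lemm}
\begin{proof}
For $\theta=1$, the iterate $u_{n+1}$ minimizes the $\alpha$-strongly
convex function $E_\alpha(\cdot,u_n)$ over $\Uad$. Therefore
\[
 E_\alpha(u_{n+1},u_n)+\tfrac\alpha2\norm{u_{n+1}-u_{n-1}}^2
 \le E_\alpha(u_n,u_{n-1}),
\]
and $u_{n+2}-u_n\to0$. As $F_\alpha$ is continuous and compact, the first
part follows.

Since $S$ is compact, $E_\alpha$ has a minimizer $(s,\tilde s)$ over
$\Uad\times\Uad$. Its optimality conditions read $s\in F_\alpha(u)$ and
$\tilde s\in F_\alpha(\tilde u)$, where
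\[
 u:=s-\frac{s-\tilde s}{2-\theta},\qquad
 \tilde u:=\tilde s+\frac{s-\tilde s}{2-\theta}.
\]
One checks that $(1-\theta)u+\theta s=\tilde u$,
$(1-\theta)\tilde u+\theta\tilde s=u$, and
$\tilde u-u=\frac\theta{2-\theta}(s-\tilde s)$. Under the hypothesis of the
second part, $\min E_\alpha\le2J_0(\uo_0)-c\le2J_\alpha(\uo_\alpha)-c$ for
small $\alpha$. This forces $\norm{S(s-\tilde s)}^2\ge2c$.

For the third part, choose $\xi\ne0$ with $\uo_0\pm\xi\in\Uad$. Then
\[
 E_0(\uo_0+\xi,\uo_0-\xi)=2J_0(\uo_0)-\frac\theta{2-\theta}\norm{S\xi}^2 .
 \qedhere
\]
\end{proof}

We turn to the regular bang-bang case.

\begin{assu}\label{A:simple}
The controls are located with $D=1$, and the bounds $a<b$ are constant.
Moreover, $\po_0\in C^1(\bar I)$, and all its zeros in $\bar I$ are simple.
\end{assu}

For $C^1$ functions, the last condition is equivalent to the measure
condition of \cite{DH} with $\kappa=1$ on all of $I$. Let
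$\tau_1,\dots,\tau_N$ be the zeros of $\po_0$ in the open interval $I$. We
set
\[
 \omega_i:=\frac{b-a}{\abs{\po_0'(\tau_i)}},\qquad
 \rho:=\lambda_{\max}\bigl(\sqrt{\omega_i\omega_j}\,K(\tau_i,\tau_j)
 \bigr)_{i,j=1}^N ,
\]
where $K(t,s)$ is the kernel \eqref{E:kernel} and $\rho:=0$ if $N=0$. Such
weights also occur in second-order conditions \cite{CW}. For $\alpha=0$,
the first part of the next theorem is in essence known \cite{Dunn79},
\cite{KW}.

\begin{theo}[Threshold]\label{T:thr}
Let Assumption~\ref{A:simple} hold, and put $e_n:=S(u_n-\uo_\alpha)$.
\begin{enumerate}
\item There is $\theta_*>0$ such that
$\norm{e_n}\le(1-\theta)^n\norm{e_0}$ for all $\theta\le\theta_*$,
$\alpha\in[0,1]$, and $u_0\in\Uad$. For every $\theta$ we have
$\norm{s_n-\uo_\alpha}_{L^1}\le C\norm{e_n}$.
\item Let $\po_0(0)\ne0$ and $\theta(1+\rho)<2$. For each $q<1$ with
$q>\max\{1-\theta,\theta(1+\rho)-1\}$ there is $\delta>0$ such that
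$\alpha+\norm{e_0}\le\delta$ implies $\norm{e_n}\le q^n\norm{e_0}$.
\item Let $\theta(1+\rho)>2$. Then the conclusion of Lemma~\ref{L:cycle}.2
holds. If $\po_0(0)\ne0$ and $\alpha=0$, there are starting values
$u_0\to\uo_0$ along which $\norm{e_n}/\norm{e_0}\to(\theta(1+\rho)-1)^n$
for each $n$.
\end{enumerate}
\end{theo}
\begin{proof}
For $u\in\Uad$ and $s\in F_\alpha(u)$ we write $e=S(u-\uo_\alpha)$,
$\psi=S^*e$, and $d=s-\uo_\alpha$. Monotonicity gives $d\psi\le0$. By
Lemma~\ref{L:basic} and \eqref{E:interp}, $\po_\alpha\to\po_0$ in
$C^1(\bar I)$.

For $\alpha\le\alpha_0$ with $\alpha_0$ small, there is thus a fixed finite
union $I_0$ of intervals such that $\abs{\po_\alpha'}\ge c$ on $I_0$ and
$\abs{\po_\alpha}\ge2c$ off $I_0$, while
$\alpha\max\{\abs a,\abs b\}\le c$. For $\eps<c$, a change of variables
yields
\[
 \int_{\{\abs\psi<\eps\}}\abs d
 \le\int_{I_0}\bigl(\beta_\alpha(\po_\alpha-\eps)
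 -\beta_\alpha(\po_\alpha+\eps)\bigr)\le C\eps .
\]
For $\eps\ge c$ the bound $C\eps$ is trivial. Hence
$\norm d_{L^1}\le C\eps+\eps^{-1}\int\abs{d\psi}$ for all $\eps>0$, that is,
$\norm d_{L^1}^2\le C\int\abs{d\psi}$. For $\alpha\ge\alpha_0$ this follows
directly from $\alpha\abs d\le\abs\psi$. We conclude that
$\norm d_{L^1}\le C\norm e$ and $\norm{Sd}^2\le-C_0(e,Sd)$. Therefore
\[
 \norm{(1-\theta)e+\theta Sd}^2
 \le(1-\theta)^2\norm e^2+\theta\bigl(2(1-\theta)-C_0\theta\bigr)(e,Sd),
\]
and the first part holds with $\theta_*=2/(2+C_0)$.

Let $\Gamma_t\in H$ be the state generated by a unit impulse at time $t$.
It depends continuously on $t$, and
\[
 \Gamma_T=0,\quad Sv=\int_Iv(t)\Gamma_t\,dt,\quad\psi(t)=(e,\Gamma_t),
 \quad K(t,s)=(\Gamma_t,\Gamma_s).
\]
The operator $M:=\sum_i\omega_i(\cdot,\Gamma_{\tau_i})\Gamma_{\tau_i}$ is
nonnegative with norm $\rho$. For $\alpha>0$, let $\iota_\alpha(u)$ be
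$1/\alpha$ times the indicator function of
$\{\alpha a<-\varphi(u)<\alpha b\}$. Pointwise in time,
\begin{equation}\label{E:mean}
 F_\alpha(u)-F_\alpha(\tilde u)=-\bigl(K(u-\tilde u)\bigr)
 \int_0^1\iota_\alpha(\tilde u+r(u-\tilde u))\,dr .
\end{equation}
Suppose that $\po_0(0)\ne0$, take $\tilde u=\uo_\alpha$, and let
$\alpha+\norm e\to0$. The switching functions along the segment tend to
$\po_0$ in $C^1(\bar I)$. By a change of variables, the measures
$\iota_\alpha\,dt$ therefore tend to $\sum\omega_i\delta_{\tau_i}$, apart
from a bounded mass concentrating at $T$. Since $\Gamma_T=0$, we obtain
$Sd=-Me+o(\norm e)$. This estimate extends to $\alpha=0$ by letting
$\alpha\to0$ for fixed $u$, because $\varphi(u)$ has finitely many zeros.
Thus
\begin{equation}\label{E:lin}
 e_{n+1}=\bigl((1-\theta)-\theta M\bigr)e_n+o(\norm{e_n})
 \qquad\text{as }\alpha+\norm{e_n}\to0 .
\end{equation}
The operator here has norm $\max\{1-\theta,\theta(1+\rho)-1\}$, which
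proves the second part.

For the third part, let $x$ be a unit eigenvector for $\rho$. Obtain
$s^\pm$ from $\uo_0$ by moving the switching points such that $s^\pm-\uo_0$
has integral $\pm\eps\sqrt{\omega_i}x_i$ near $\tau_i$. With
$\Gamma:=\sum\sqrt{\omega_i}x_i\Gamma_{\tau_i}$ we have
$\norm\Gamma^2=\rho$, $M\Gamma=\rho\Gamma$, and
\[
 S(s^\pm-\uo_0)=\pm\eps\Gamma+o(\eps),\qquad
 (\po_0,s^\pm-\uo_0)=\tfrac12\eps^2+o(\eps^2).
\]
Consequently,
\[
 E_0(s^+,s^-)-2J_0(\uo_0)
 =\frac{2-\theta(1+\rho)}{2-\theta}\,\eps^2+o(\eps^2),
\]
which is negative for small $\eps$. The last claim follows from
\eqref{E:lin} with $u_0=s^+$.
\end{proof}

\subsection{Robust convergence without structural assumptions}

By Lemma~\ref{L:cycle}, no constant parameter gives global convergence for
all small $\alpha$ if there is a singular arc. We now show that small
parameters nevertheless produce accurate results, after a number of steps
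that does not depend on $\alpha$.

\begin{theo}[Robust convergence]\label{T:main}
Consider located or distributed controls. For every $\eps>0$ there are
$\eta>0$ and $L<\infty$, depending only on $\eps$ and the data, with the
following property. Let $\alpha\in[0,1]$, $u_0\in\Uad$, and
\[
 u_{j+1}=(1-\theta_j)u_j+\theta_js_j,\qquad0<\theta_j\le\eta,\quad
 s_j\in\Uad,\quad\dist(s_j,F_\alpha(u_j))\le\eta .
\]
Then
\[
 \norm{y(u_n)'-y(\uo_\alpha)'}\le\eps
 \qquad\text{whenever}\qquad\sum_{j<n}\theta_j\ge L .
\]
\end{theo}
\begin{proof}
It suffices to bound the squared norm by $C\eps$. We first claim that there
is $\delta>0$ such that for all $u\in\Uad$ and $s\in F_\alpha(u)$,
\begin{equation}\label{E:key}
 \alpha\le\delta,\quad\norm{S(u-\uo_0)}\le2\delta
 \quad\Longrightarrow\quad(Q(u-\uo_0),s-\uo_0)\le\eps .
\end{equation}
To see this, take sequences $\hat u_j\in\Uad$ and
$\hat s_j\in F_{\alpha_j}(\hat u_j)$ with
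$\alpha_j+\norm{S(\hat u_j-\uo_0)}\to0$. Put $\psi_j:=K(\hat u_j-\uo_0)$,
so that $\varphi(\hat u_j)=\po_0+\psi_j$. By Lemma~\ref{L:Q}, $\psi_j$ and
$\psi_j'$ tend to zero in $U$, and $\psi_j''$ is bounded. Let
$Z:=\{\po_0=0\}$.

Off $Z$, we have $\hat s_j=\uo_0$ wherever
$\abs{\po_0}>\abs{\psi_j}+\alpha_j\max\{\abs a,\abs b\}$. Hence
$\hat s_j\to\uo_0$ in measure, and thus in $L^2$, on the complement of $Z$.
On $Z$, we have $\hat s_j\in\beta_{\alpha_j}(\psi_j)$, and
Lemma~\ref{L:kato}.2 applies. Together we get
$\limsup(-\psi_j'',\hat s_j-\uo_0)\le0$, which proves \eqref{E:key}.

By Lemma~\ref{L:basic}, we can choose $\alpha_0\in(0,\delta]$ such that
\[
 \norm{S(\uo_\alpha-\uo_0)}\le\delta,\qquad
 \norm{\uo_\alpha-\uo_0}^2\le\eps\qquad\text{for }\alpha\le\alpha_0 .
\]
Let $t_n:=\sum_{j<n}\theta_j$. Lemma~\ref{L:FW} gives
$r_n\le C(e^{-t_n}+\eta)$. We choose $\eta\le\min\{1,\eps\}$ and $L$ such
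that $e^{-L/2}\le\eps$ and
\[
 r_n\le\min\{\delta^2/2,\alpha_0\eps\}\qquad\text{whenever }t_n\ge L/2 .
\]
If $\alpha\ge\alpha_0$, then \eqref{E:growth} yields
$\norm{u_n-\uo_\alpha}^2\le2\eps$ for these $n$, and Lemma~\ref{L:Q}
finishes the proof.

Now let $\alpha\le\alpha_0$. We set
\[
 v_n:=u_n-\uo_0,\qquad d_n:=s_n-\uo_0,\qquad V_n:=(Qv_n,v_n).
\]
Since $Q$ is symmetric,
\begin{equation}\label{E:V}
 V_{n+1}=(1-\theta_n)^2V_n+2\theta_n(1-\theta_n)(Qv_n,d_n)
 +\theta_n^2(Qd_n,d_n).
\end{equation}
For $t_n\ge L/2$ we have $\norm{Sv_n}\le2\delta$, so \eqref{E:key} gives
$(Qv_n,d_n)\le\eps+C\eta$. As $0\le V_n\le C$, we obtain
$V_{n+1}\le(1-\theta_n)V_n+C\theta_n\eps$ for these $n$. Hence
$V_n\le Ce^{-L/2}+C\eps\le C\eps$ for $t_n\ge L$. By \eqref{E:Q},
$\norm{(Sv_n)'}^2\le V_n$. Finally,
$\norm{(S(\uo_\alpha-\uo_0))'}^2\le C\eps$ by the choice of $\alpha_0$.
\end{proof}

\begin{coro}\label{C:main}
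Let $\theta_n\to0$ and $\sum\theta_n=\infty$ in \eqref{E:iter}. Then
\begin{alignat*}2
 u_n&\to\uo_\alpha&\quad&\text{in $L^2(I,\mathbb R^D)$ for located controls,}\\
 u_n&\to\uo_\alpha&&\text{in $L^2(I,H^{-1}(\Omega))$ for distributed controls,}\\
 y(u_n)-y(\uo_\alpha)&\to0&&\text{in $H^1(I,L^2(\Omega))\cap
 C(\bar I,H^1_0(\Omega))$ in both cases.}
\end{alignat*}
The convergence is uniform in $\alpha\in[0,1]$, in $u_0\in\Uad$, and in the
choice of the $s_n$.
\end{coro}
\begin{proof}
Put $e_n=S(u_n-\uo_\alpha)$. Theorem~\ref{T:main}, applied to tails of the
sequence, shows that $e_n'\to0$ uniformly. Now use
$\norm{\nabla e_n(t)}_{L^2(\Omega)}^2\le2\norm{e_n'}\norm{Ae_n}$, the
equation $B(u_n-\uo_\alpha)=e_n'+Ae_n$, and Lemma~\ref{L:loc}.
\end{proof}

The second energy excludes oscillations in time. For located controls there
are no others. Whether distributed controls always converge in
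$L^2(I\times\Omega)$ remains open.

\begin{rema}[Discretization]\label{R:disc}
Let $\Omega$ be convex and polygonal, $d\in\{2,3\}$, and
$y_0\in H^1_0(\Omega)$. On quasi-uniform grids, the Petrov--Galerkin scheme
of \cite{DH} satisfies
$\norm{y-y_{kh}}\le C(k+h^2)(\norm{Bu}+\norm{\nabla y_0}_{L^2(\Omega)})$,
see \cite[Section~3.1]{DH}. By duality, the discrete switching function has
an error $O(k+h^2)$ in $U$. So the variationally discretized fixed-point
map differs from $F_\alpha$ by at most $C(k+h^2)/\alpha$. If this is at
most $\eta$, Theorem~\ref{T:main} applies with a number of steps
independent of $\alpha$, $k$, and $h$. The coupling $\alpha=h^2$ is not
covered by this argument.
\end{rema}

The mechanism is not tied to linear problems. Consider minimizing
$\ell(x(T))$ subject to
\[
 x'=f_0(x)+uf_1(x),\qquad x(0)=x_0\in\mathbb R^m,\qquad a\le u\le b ,
\]
with a scalar control. Let $f_0,f_1,\ell$ be smooth, and let all admissible
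trajectories exist on $\bar I$ and remain in a bounded set. The switching
function is $\varphi(u)=p\cdot f_1(x)$, where
$-p'=(Df_0+uDf_1)^\top p$ and $p(T)=\nabla\ell(x(T))$. We write
$[f,g]=Dg\,f-Df\,g$.

\begin{theo}\label{T:ode}
For this problem, run \eqref{E:iter} with $\alpha=0$, $\theta_n\to0$, and
$\sum\theta_n=\infty$. Suppose that $u_n\rightharpoonup\uo$ in $L^2(I)$,
and that the strict Kelley condition
\[
 G:=-\bar p\cdot[f_1,[f_0,f_1]](\bar x)>0
 \qquad\text{a.e.\ on }\Sigma:=\{a<\uo<b\}
\]
holds, where $\bar x,\bar p$ belong to $\uo$. Then $\uo\in F_0(\uo)$ and
$u_n\to\uo$ strongly in $L^2(I)$.
\end{theo}
\begin{proof}
The system is affine in $u$, so the states and adjoint states converge
uniformly. We have $\varphi'=p\cdot[f_0,f_1]$ and
$\varphi''=p\cdot[f_0+uf_1,[f_0,f_1]]$. Thus
$\psi_n:=\varphi(u_n)-\varphi(\uo)$ tends to zero in $C^1(\bar I)$, and
$\psi_n''+G(u_n-\uo)\to0$ in $L^\infty(I)$.

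Where $\varphi(\uo)\ne0$, $s_n$ eventually equals $\beta_0(\varphi(\uo))$,
and $u_n$ converges pointwise to this value. Hence $\uo\in F_0(\uo)$, and
$s_n\in\beta_0(\psi_n)$ on $\Sigma$. Lemma~\ref{L:kato}.2 gives
$\limsup\int_\Sigma G(u_n-\uo)(s_n-\uo)\le0$. The identity \eqref{E:V},
with $\chi_\Sigma G$ in place of $Q$, now shows that
$\int_\Sigma G(u_n-\uo)^2\to0$. Off $\Sigma$, weak convergence to a bound
implies convergence in $L^1$. So $u_n\to\uo$ in measure, and hence in $L^2$.
\end{proof}

\subsection{Rates for finitely many arcs}

In this subsection we take $\theta_n=2/(n+2)$.

\begin{assu}\label{A:arcs}
The controls are located, and the bounds $a_i<b_i$ are constant. The
interval $I$ splits into finitely many intervals on which each component of
$\uo_0$ either equals one of its bounds, or has bounded variation and lies
strictly between them.
\end{assu}

Nothing is assumed about the zeros of $\po_0$. Let
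$\Sigma:=\{a<\uo_0<b\}\subset I\times X$, and note that $\po_0=0$ on
$\Sigma$. With $\sigma:=\chi_{\{\uo_0=a\}}-\chi_{\{\uo_0=b\}}$ we write
\begin{gather*}
 v_n=u_n-\uo_0,\qquad d_n=s_n-\uo_0,\qquad e_n=Sv_n,\qquad\psi_n=Kv_n,\\
 w_n:=\int_{\Sigma^c}\abs{d_n}=(\sigma,d_n),\qquad m_n:=(\sigma,v_n).
\end{gather*}
By \eqref{E:iter} and \eqref{E:interp},
\begin{equation}\label{E:m}
 m_{n+1}=(1-\theta_n)m_n+\theta_nw_n,\qquad0\le m_n\le C\norm{e_n}^{2/3}.
\end{equation}

\begin{theo}[Uniform rate for the control]\label{T:rate}
Let Assumption~\ref{A:arcs} hold and $\theta_n=2/(n+2)$. Then for all
$\alpha\in[0,1]$ and $n\ge1$,
\[
 \norm{u_n-\uo_\alpha}\le Cn^{-1/6}.
\]
\end{theo}
\begin{proof}
From \eqref{E:tikh} and \eqref{E:interp} we get
\begin{equation}\label{E:reg}
 \norm{S(\uo_\alpha-\uo_0)}\le C\alpha^{3/4},\qquad
 \norm{\uo_\alpha-\uo_0}^2\le C\alpha^{1/2}.
\end{equation}
Together with $r_n\le C/(n+1)$, this gives
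\[
 \norm{e_n}^{2/3}\le C\delta_n,\qquad\delta_n:=(n+1)^{-1/3}+\alpha^{1/2}.
\]
Apply Lemma~\ref{L:kato}.1 with $Z=\Sigma$, approximating $\chi_\Sigma$ by
cutoff functions of uniformly bounded variation. Since $\chi_\Sigma\uo_0$
has bounded variation as well,
\[
 -\int_\Sigma d_n\psi_n''\le C\norm{\psi_n'}_{L^\infty}\le C\delta_n .
\]
Off $\Sigma$ we use $\norm{Qv_n}_{L^\infty}\le C_1$. Hence
$(Qv_n,d_n)\le C\delta_n+C_1w_n$. By \eqref{E:V} and \eqref{E:m}, the
quantity $x_n:=V_n-2C_1m_n$ satisfies
\[
 x_{n+1}\le(1-\theta_n)x_n+C\theta_n\delta_n .
\]
Now \eqref{E:sum} gives $x_n\le C\delta_n$, and therefore
$\norm{v_n}^2\le CV_n\le C\delta_n$ by Lemma~\ref{L:loc}. For
$\alpha\le n^{-2/3}$, the claim follows from this and \eqref{E:reg}. For
$\alpha>n^{-2/3}$, inequality \eqref{E:growth} yields
$\norm{u_n-\uo_\alpha}^2\le C/(\alpha n)\le Cn^{-1/3}$.
\end{proof}

Our last goal is to improve the order $1/n$ for the cost. We first show
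that the switching function converges quickly on singular arcs. The proof
combines the dual view of the conditional gradient method \cite{Bach} with
the last-iterate argument of Shamir and Zhang \cite{SZ}.

\begin{lemm}\label{L:last}
Let $\alpha=0$ and $a+c\le\uo_0\le b-c$ on $\Sigma$. Then
$\norm{\psi_n}_{L^1(\Sigma)}\le C\vartheta_n$ for $n\ge2$, where
$\vartheta_n:=(\log n)/n$.
\end{lemm}
\begin{proof}
For $e\in H$ we define
\[
 \Phi(e):=\tfrac12\norm e^2+\max_{s\in\Uad}(\po_0+S^*e,\uo_0-s).
\]
Then $\Phi(0)=0$. Maximizing pointwise shows
$\Phi_n:=\Phi(e_n)\ge c\norm{\psi_n}_{L^1(\Sigma)}$. The vectors $e_j-Sd_j$
are uniformly bounded subgradients of $\Phi$ at $e_j$, and
$e_{j+1}=e_j-\theta_j(e_j-Sd_j)$. By strong convexity, for every $e\in H$,
\[
 \Phi_j-\Phi(e)\le\frac j4\norm{e_j-e}^2-\frac{j+2}4\norm{e_{j+1}-e}^2
 +C\theta_j .
\]
For $n/2\le m\le n$, let $\bar\Phi_m$ be the mean of $\Phi_m,\dots,\Phi_n$.
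We sum over $j=m,\dots,n$. The choice $e=0$ gives $\bar\Phi_m\le C/n$ for
$m=\lceil n/2\rceil$, since $m\norm{e_m}^2\le C$. The choice $e=e_m$ gives
$\bar\Phi_m\le\Phi_m+C/n$, and hence
\[
 \bar\Phi_{m+1}=\bar\Phi_m+\frac{\bar\Phi_m-\Phi_m}{n-m}
 \le\bar\Phi_m+\frac C{n(n-m)}\qquad(m<n).
\]
Summing over $m$ yields $\Phi_n=\bar\Phi_n\le C\vartheta_n$.
\end{proof}

\begin{theo}[Improved rate for the cost]\label{T:cost}
Let Assumption~\ref{A:arcs} hold with $D=1$, and let $\alpha=0$ and
$\theta_n=2/(n+2)$. Suppose that on $\Sigma$ we have $a+c\le\uo_0\le b-c$,
and that $\uo_0$ coincides there with a function in $W^{2,1}(I)$. Then for
$n\ge2$,
\[
 J_0(u_n)-J_0(\uo_0)\le Cn^{-6/5}\log^{3/2}n .
\]
\end{theo}
\begin{proof}
We split the state error into a low-frequency part, controlled by
Lemma~\ref{L:last}, and a remainder with its own Lyapunov function. Fix
$\eps\in(0,1]$, and define on $H$ the operator
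\[
 P:=\eps(\eps+S\chi_\Sigma S^*)^{-1},\qquad0\le P\le1 .
\]
With $\mu_n:=\eps^{-1}\chi_\Sigma S^*Pe_n$ and $z_n:=K\mu_n$ we have
\[
 e_n=Pe_n+S\mu_n,\qquad S^*Pe_n=\psi_n-z_n,\qquad
 \eps\mu_n=\chi_\Sigma(\psi_n-z_n).
\]
Throughout, $n\ge2$, and the constants do not depend on $\eps$.

\emph{Step 1: the low-frequency part.} Testing the last identity with $z_n$
gives
\[
 \eps\norm{S\mu_n}^2+\norm{z_n}_{L^2(\Sigma)}^2
 =\int_\Sigma\psi_nz_n\le C\vartheta_n\norm{z_n}_{L^\infty(\Sigma)} .
\]
The set $\Sigma$ is a finite union of intervals, and
$\norm{z_n}_{H^1(I)}\le C\norm{S\mu_n}$ by Lemma~\ref{L:Q}. Therefore
\[
 \norm{z_n}_{L^\infty(\Sigma)}^2\le C\norm{z_n}_{L^2(\Sigma)}\norm{S\mu_n}
 \le C\eps^{-1/2}\bigl(\eps\norm{S\mu_n}^2+\norm{z_n}_{L^2(\Sigma)}^2\bigr).
\]
Combining both estimates with Lemma~\ref{L:max}.1, we obtain
\begin{equation}\label{E:low}
 \norm{z_n}_{L^\infty(I)}\le C\eps^{-1/2}\vartheta_n,\qquad
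 \norm{S\mu_n}^2\le C\eps^{-3/2}\vartheta_n^2 .
\end{equation}

\emph{Step 2: the mixed term.} We estimate
$(Pe_n,Sd_n)=(\psi_n-z_n,d_n)$. Write $\uo_0=c_*+f$ on $\Sigma$ with
$c_*\in[a,b]$, $f\in W^{2,1}(I)$, and $f(T)=0$. If
$T\in\overline\Sigma$, take $c_*=\uo_0(T)$. Otherwise, take any
$c_*\in[a,b]$ and cut off $f$ near $T$. Let $\hat s$ equal $a$, $c_*$, and
$b$ where $z_n$ is positive, zero, and negative, respectively.

On $\Sigma$ we have $s_n\psi_n\le\hat s\psi_n$ and
$\hat sz_n\le s_nz_n$. Hence, by Lemma~\ref{L:max} and \eqref{E:low},
\[
 \int_\Sigma d_n(\psi_n-z_n)\le\eps(\hat s-\uo_0,\mu_n)
 =\eps(\hat s-c_*,\mu_n)-\eps(f,\mu_n)\le C\eps^{1/2}\vartheta_n .
\]
Off $\Sigma$ we use the pointwise inequality $d_n(\po_0+\psi_n)\le0$ and
\eqref{E:low}. Altogether,
\begin{equation}\label{E:mixed}
 (Pe_n,Sd_n)\le-(\po_0,d_n)
 +C\vartheta_n\bigl(\eps^{1/2}+\eps^{-1/2}w_n\bigr).
\end{equation}

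\emph{Step 3: the Lyapunov function.} Put $W_n:=(Pe_n,e_n)+(\po_0,v_n)$.
Since $\chi_\Sigma S^*PS\chi_\Sigma\le\eps$, we have
\[
 (PSd_n,Sd_n)\le2\eps\norm{d_n}^2+2\norm{S\chi_{\Sigma^c}d_n}^2
 \le C(\eps+w_n).
\]
We expand $W_{n+1}$ as in \eqref{E:V} and insert \eqref{E:mixed}. The
nonnegative quantity $(\po_0,d_n)$ appears with the factor
$\theta_n-2\theta_n(1-\theta_n)\le0$ and can be dropped. As
$\theta_n\le C\vartheta_n$, we arrive at
\[
 W_{n+1}\le(1-\theta_n)W_n
 +C\theta_n\vartheta_n\bigl(\eps^{1/2}+\eps^{-1/2}w_n\bigr).
\]
Moreover, $r_n=\frac12\norm{e_n}^2+(\po_0,v_n)\le W_n+\norm{S\mu_n}^2$. With
\eqref{E:sum} and \eqref{E:low} it follows that
\begin{equation}\label{E:r}
 r_n\le C\Bigl(\frac{\eps^{1/2}\log n}n
 +\frac{\eps^{-1/2}\log n}{n^2}\sum_{j<n}w_j
 +\frac{\eps^{-3/2}\log^2n}{n^2}\Bigr).
\end{equation}

\emph{Step 4: closing the estimate.} Fix $N\ge2$, and let
$Y:=\max_{1\le n\le N}n^{6/5}r_n$. By \eqref{E:m}, we have
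$2w_j=(j+2)m_{j+1}-jm_j$, and $m_j\le CY^{1/3}j^{-2/5}$ for $1\le j\le N$.
Thus for $n\le N$,
\[
 2\sum_{j<n}w_j=(n+1)m_n+\sum_{j=1}^{n-1}m_j\le CY^{1/3}n^{3/5}.
\]
For each $2\le n\le N$, we use \eqref{E:r} with $\eps=n^{-2/5}$. Together
with $r_1\le C$, this gives $Y\le C(1+Y^{1/3})\log N$. Hence
$Y\le C\log^{3/2}N$.
\end{proof}

\section{Examples}

\subsection{The test problem of von Daniels and Hinze}

In the example of \cite[Section~4]{DH}, we have $T=1/2$, $a=0.2$, and
$b=0.4$. The single actuator is an eigenfunction of $A$ with eigenvalue
$\lambda=2\pi^2$ and squared norm $1/4$. The fixed source term can be
absorbed into $y_d$, and
\[
 \po_0(t)=-\frac{\sin(8\pi t)}{32\pi},\qquad K=\tfrac14G_\lambda .
\]
We claim that $F_\alpha$ is a contraction of $\Uad$ in $L^1(I)$ with
constant at most $0.07$, \emph{for every} $\alpha\ge0$.

The kernel satisfies
\[
 0\le K(t,s)\le\frac{e^{-\lambda\abs{t-s}}}{8\lambda},\qquad
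 \abs{\partial_tK(t,s)}\le\frac{e^{-\lambda\abs{t-s}}}4 .
\]
So the norm of $K$ on $L^1$ and on $L^\infty$ is at most
$1/(4\lambda^2)<6.5\cdot10^{-4}$. This proves the claim for
$\alpha\ge0.01$. For all $u\in\Uad$, the kernel bounds also give
\[
 \abs{\varphi(u)-\po_0}\le1.3\cdot10^{-4},\qquad
 \abs{\varphi(u)'-\po_0'}\le5.1\cdot10^{-3}.
\]
For $0<\alpha\le0.01$, the function $\iota_\alpha(u)$ therefore vanishes
outside the five intervals on which $\abs{\sin(8\pi t)}\le0.42$. On these
intervals $\abs{\varphi(u)'}\ge0.2=b-a$, so that
$\int_I\iota_\alpha(u)\le5$. By \eqref{E:mean}, the Lipschitz constant is
at most $5/(8\lambda)<0.032$. The case $\alpha=0$ follows in the limit.
This accounts, at the undiscretized level, for the convergence reported in
\cite{DH}.

Now replace $y_d$ by $y(\uo_0)+(y_d-y(\uo_0))/200$. The control $\uo_0$
remains optimal, and $\po_0$ is divided by $200$. Hence $\omega_i=160$ and
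$\rho\ge160\,K(\frac14,\frac14)>1.01$. By Theorem~\ref{T:thr}, the
unrelaxed iteration now has 2-cycles for all small $\alpha$, and a
sufficiently small constant $\theta$ restores uniform linear convergence.

\subsection{Failure for a general compact operator}

We show that Corollary~\ref{C:main} does not follow from convexity,
compactness, and injectivity. For a different failure, with non-unique
minimizers, see \cite{BCP}.

Let $U=L^2(0,2)$ with the bounds $[-1,1]$ on $(0,1)$ and $[0,1]$ on
$(1,2)$. Let $\xi_0:=\chi_{(1,2)}$, and let $\xi_1,\xi_2,\dots$ be the
Rademacher functions on $(0,1)$, extended by zero. We define
\[
 Su:=\sum_{k\ge1}2^{-k^2}\bigl(2^k(u,\xi_0)-(u,\xi_k)\bigr)\xi_k+S_\perp u .
\]
Here $S_\perp$ is any compact self-adjoint operator whose kernel is the
closed span of $\xi_0,\xi_1,\dots$. The operator $S$ is compact. It is
injective because $(2^k)$ is not square summable. So
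$J_0(u):=\frac12\norm{Su}^2$ has the unique minimizer $0$.

Take $\alpha=0$, $\theta_n=1/(n+2)$, and $u_0=\xi_0$. Then
$(n+1)u_n=\xi_0+\sum_{j<n}s_j$. If this equals $\xi_0+\sum_kn_k\xi_k$, then
\[
 (n+1)S^*Su_n=\sum_{k\ge1}4^{-k^2}(2^k-n_k)(2^k\xi_0-\xi_k).
\]
Since $4^{-k^2}>\sum_{j>k}2^j4^{-j^2}$, induction shows that $s_n=\xi_k$,
where $k$ is the first index with $n_k<2^k$. So the iteration selects
$\xi_1$ twice, then $\xi_2$ four times, and so on. For $n=2^{k+1}-2$ we get
\[
 \norm{u_n}\ge(u_n,\xi_k)=\frac{2^k}{2^{k+1}-1}>\frac12 .
\]
The iterates therefore do not converge in norm to the minimizer.

\end{document}
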